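# Determining the Number of Factors in Two-Way Factor Models at the Noise Level: Exact Thresholds for the Max-Type Ratio Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the max-type ratio estimator of Xia (2025) estimates when the factors of a matrix-variate time series are no larger than the sampling error of its autocovariances, and how many directions its first step should keep. We answer both questions for Gaussian white noise and comparable dimensions. Without any penalty or noise calibration, the one-step estimator consistently counts the factors above the spectral phase transition, which the eigenvalue ratio can fail to do. We then find the exact threshold of the two-step estimator, with both steps run on the same data. In a balanced model, keeping any fixed proportion in $(0,1)$ of the first-step eigenvectors lowers the threshold strictly. The number of factors can thus be determined even though no first-step eigenvalue leaves the noise spectrum. Optimal eigenvector weights multiply the threshold by $(\sqrt5-1)/2$.

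## 1 Introduction

Time series of large matrices are common in economics and finance. The two-way factor model of Wang, Liu and Chen (2019) describes $n$ observations of size $p\times q$ by a few row and column factors. Their numbers are usually estimated by the eigenvalue ratio (ER) of Lam and Yao (2012) and Ahn and Horenstein (2013). For projected and iterated procedures, see Yu et al. (2022), Han, Chen and Zhang (2022) and Han et al. (2024).

Xia (2025) proposed a different statistic. The sample autocovariance matrices are written in the estimated eigenbasis, and the largest *entries* of successive trailing blocks are compared. This max-type ratio (MR) is applied either to the data or to their projection on $m$ preliminary column directions. The choice of $m$ is left open, and consistency is stated for factors far above the noise level.

For the autocovariances used here, that level is $\sqrt{pq/n}$ (Chen, Yang and Zhang, 2022). The autocovariance-based guarantees we know for matrix series need a signal that dominates it, and none identifies a critical constant. For vector series, Li, Wang and Yao (2017) studied the phase transition and counted the factors above it by a calibrated threshold on eigenvalue ratios. For spiked tensors, Feldman and Donoho (2023) found the sharp threshold of partial tracing and showed that a second step refines the estimate above it. Lower thresholds are available in that model at a higher polynomial cost (Wein, El Alaoui and Moore, 2019).

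In this paper we work exactly at the noise level. Every eigenvalue ratio is then bounded, yet MR has a diverging peak. A factor has aligned left and right singular vectors, so it produces an entry of order one, whereas noise spreads over the whole trailing block. Small singular vector overlaps are known for matrices built from independent entries (Cipolloni et al., 2023; Lin and Pan, 2024). We need a quantitative version for spiked autocovariance matrices with data-dependent weights.

We also show that $m$ matters. Eigenvectors inside the noise spectrum lean slightly towards a subcritical factor (Bloemendal et al., 2016; Noiry, 2021). A fixed proportion of them carries enough information to make that factor supercritical in the second step. The main difficulty is that this step reuses the data. We handle it through the invariance of the first step under a separate rotation of the rows at each Fourier frequency.

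Section 2 gives the model, and Section 3 the estimators and theorems. Section 4 evaluates the thresholds and Section 5 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The relation $X\prec x$ means that $X/x=O_p(p^\tau)$ for every $\tau>0$, and $\lesssim$ hides a constant. "Whp" means with probability tending to one. Random limits are in probability.

## 2 Methodology

### 2.1 Two-way Factor Models

We observe
$$Y_t=(pq/n)^{1/4}RF_tC^\top+E_t,\qquad t=1,\dots,n,\tag{2.1}$$
where $F_t$ is $r\times c$, $R^\top R=I_r$ and $C^\top C=I_c$. In the notation of Xia (2025), this scale is $p^{1-\delta}q^{1-\omega}=\sqrt{pq/n}$. The quantity $p^\delta q^\omega n^{-1/2}$, assumed there to vanish, equals $\sqrt{pq}$ here.

Sample autocovariances are circular, as in Li et al. (2019): time indices in sums are taken modulo $n$. Eigenvectors are computed from $d$ lags (Xia's $h_0$) and maxima from $K$ lags.

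### 2.2 Regularity Conditions

**Assumption 2.1.**

- (C1) $r,c,d,K$ are fixed, with $2\le d\le K$. Moreover $p\asymp q\to\infty$ and $p^{1+\kappa}\le n\le p^{1/\kappa}$ for some $\kappa\in(0,1/2)$.
- (C2) $\{F_t\}$ is a fixed centred, stationary, ergodic process with finite variance.
- (C3) The entries of the $E_t$ are independent $N(0,1)$ variables, independent of $\{F_t\}$.

The estimators are scale invariant, so the noise variance need not be known.

For a family $\Theta=(\Theta_1,\dots,\Theta_K)$ of square matrices, put
$$\Omega(\Theta)=d^{-1/2}\sum_{h=1}^d\Theta_h^\top\Theta_h .$$
Its eigenvalues $\beta_1\ge\beta_2\ge\cdots$ are the *strengths*, and $s=s(\Theta)$ is the number of them above $1$. We call $\Theta$ *regular* if no strength equals $1$ and, when $s\ge1$, every unit eigenvector $e$ for $\beta_s$ satisfies $e^\top\Theta_he\ne0$ for some $h\le d$.

The last condition says that the weakest supercritical direction is itself autocorrelated. It holds if $\Theta_1+\Theta_1^\top$ is positive definite, or if the $\Theta_h$ are diagonal and $\beta_s$ is simple.

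## 3 The Two-Step Procedure for Identifying the Numbers of Factors

We treat row factors. Transposition gives the results for columns.

### 3.1 Transformed Factor Models

Let $\hat Q_1,\dots,\hat Q_q$ be the eigenvectors, in decreasing order of eigenvalue, of
$$\hat M_2=\sum_{h=1}^d\tilde\Sigma(h)^\top\tilde\Sigma(h),\qquad \tilde\Sigma(h)=\frac1n\sum_{t=1}^nY_t^\top Y_{t+h}.$$
Put $a=(\sqrt d-1)^2$ and $b=(\sqrt d+1)^2$. Let $\mu$ be the Marchenko–Pastur law with density $\sqrt{(b-x)(x-a)}/(2\pi x)$ on $[a,b]$, and define $\gamma_j\in[a,b]$ by $\mu([\gamma_j,b])=j/q$.

Let $\mathcal F$ consist of the nondecreasing functions $f:\mathbb R\to[0,1]$ that are continuous at $b$ with $f(b)=1$. The transformed series is $Y_tW_f^{1/2}$, where
$$W_f=\sum_{j=1}^qf(\gamma_j)\hat Q_j\hat Q_j^\top .$$
For $\alpha\in(0,1]$, let $f_\alpha=1_{[x_\alpha,\infty)}$, where $x_\alpha\in[a,b)$ and $\mu([x_\alpha,b])=\alpha$. This choice gives Xia's projection with $m=\lfloor\alpha q\rfloor$. In particular, $f_1$ gives $W=I_q$, the one-step method.

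### 3.2 Max-type Estimators

For a weight matrix $W$, define
$$\hat\Sigma_W(h)=\frac1n\sum_{t=1}^nY_tWY_{t+h}^\top,\qquad \hat M_W=\sum_{h=1}^d\hat\Sigma_W(h)^\top\hat\Sigma_W(h).$$
With $\hat O_1,\dots,\hat O_p$ the ordered eigenvectors of $\hat M_W$, let
$$\hat T_i=\max_{1\le h\le K}\max_{k,l\ge i}|\hat O_k^\top\hat\Sigma_W(h)\hat O_l|,\qquad \hat T_0=\max_{1\le h\le K}\|\hat\Sigma_W(h)\|.$$
The estimator is
$$\hat r=\arg\max_{0\le i\le p/2}\mathrm{MR}(i),\qquad \mathrm{MR}(i)=\hat T_i/\hat T_{i+1}.$$
Xia's estimator omits $i=0$. We add it, like the mock eigenvalue of Ahn and Horenstein (2013), to permit the answer zero. When $s\ge1$, the theorems below hold with or without it.

### 3.3 Asymptotic Properties of the Estimators

Put $\rho(\beta)=d+1+\sqrt d\,(\beta+1/\beta)$.

**Theorem 3.1 (one step).** Let Assumption 2.1 hold, let $W=I_q$, and suppose that $\Theta_h=\mathbb E(F_0F_h^\top)$ is a regular family. Then
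$$P(\hat r=s)\to1 .$$
More precisely, with $\epsilon=n^{-1/2}+p^{-1}$,
$$\max_{i<s}\mathrm{MR}(i)=O_p(1),\qquad \frac1{\mathrm{MR}(s)}\prec\epsilon^{1/2},\qquad \max_{s<i\le p/2}\mathrm{MR}(i)\prec(p\epsilon)^{1/2}.\tag{3.1}$$
Also $\max_{i>s}\|R^\top\hat O_i\|^2\prec\epsilon$. The $i$-th eigenvalue of $n\hat M_W/(p\|W\|_F^2)$ tends to $\rho(\beta_i)$ for $i\le s$, and to $b$ for fixed $i>s$.

Thus MR is consistent for $r$ exactly when all $r$ strengths exceed $1$.

For the second step, set $\mu_0=\mu$. For $\beta>0$, let $\mu_\beta$ be the probability measure with
$$\frac{d\mu_\beta}{d\mu}(x)=\frac{1+\sqrt d/\beta}{\rho(\beta)-x}\quad\text{on }[a,b],\tag{3.2}$$
whose remaining mass, present only when $\beta>1$, lies at $\rho(\beta)$. Write $\Psi_f(\beta)=\int f\,d\mu_\beta$ and $\|f\|_\mu^2=\int f^2d\mu$. Functions act on symmetric matrices through their eigenvalues.

**Theorem 3.2 (two steps).** Let Assumption 2.1 hold with $n\ge p^{3/2+\kappa}$, and let $W=W_f$ with $f\in\mathcal F$. Let $\tilde\Omega$ be the matrix $\Omega$ of the column family $\mathbb E(F_0^\top F_h)$, and put
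$$\Theta_h^f=\|f\|_\mu^{-1}\,\mathbb E\{F_0\,\Psi_f(\tilde\Omega)\,F_h^\top\}.$$
If $\Theta^f$ is regular, all conclusions of Theorem 3.1 hold for the strengths of $\Theta^f$, with $\epsilon=p/n+p^{-1}$. In particular, $P\{\hat r=s(\Theta^f)\}\to1$.

No condition is placed on $\tilde\Omega$, so the first step may be entirely subcritical.

Call the model *balanced* if $r=c$ and the entries of $F_t$ are mutually uncorrelated series with a common autocovariance function $\theta$. Every one-factor model is balanced. All row and column strengths then equal $\beta=d^{-1/2}r^2\sum_{h=1}^d\theta(h)^2$.

**Theorem 3.3 (choice of $m$ and of weights).** For each $f\in\mathcal F$, the equation $\beta\Psi_f(\beta)^2=\|f\|_\mu^2$ has a unique positive root $\beta_f$. In a balanced model satisfying Assumption 2.1 with $n\ge p^{3/2+\kappa}$, whp $\hat r=r$ if $\beta>\beta_f$, and $\hat r=0$ if $\beta<\beta_f$. Moreover:

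1. $\beta_{f_1}=1$, while $\beta_{f_\alpha}<1$ for every $\alpha\in(0,1)$. As $\alpha\to0$ or $\alpha\to1$, $\beta_{f_\alpha}\to1$.
2. For every $d\ge2$, $\min_{f\in\mathcal F}\beta_f=(\sqrt5-1)/2$. The minimum is attained by
$$f_*(x)=\frac{\rho_*-b}{\rho_*-\min(x,b)},\qquad \rho_*=d+1+\sqrt{5d}.$$

**Remark 3.1.** The weight $f_*$ involves no unknown parameter. For a signal of given absolute size, $\beta$ is proportional to $n$, so $f_*$ reduces the critical sample size by about $38\%$.

**Remark 3.2.** Suppose all column strengths are below $1$. Theorem 3.1 gives $\|C^\top\hat Q_j\|^2=o_p(p^{-1/2})$. For fixed $m$, the signal part of $\hat\Sigma_W(h)$ is therefore $o_p(\sqrt{p/n})$, below the sampling error of a projection on $m$ fixed directions.

## 4 Numerical Studies

We evaluate the limiting formulas for $d=2$; no simulations are reported.

With row strengths $10$ and $2$, the first two eigenvalue ratios tend to $\rho(10)/\rho(2)=2.64$ and $\rho(2)/b=1.12$. Hence ER misses the second factor, while MR finds both.

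For the second step, write $x_\alpha=d+1+2\sqrt d\cos\phi$ and
$$J(t)=\frac2\pi\int_0^\phi\frac{\sin^2u\,du}{1+t^2-2t\cos u}.$$
Partial fractions in (3.2) give $\alpha=J(-d^{-1/2})$ and $\Psi_{f_\alpha}(\beta)=\{\alpha+\sqrt d\beta J(\beta)\}/(1+\sqrt d\beta)$ for $\beta\le1$. The table shows the second-step strength in a balanced model with the subcritical value $\beta=0.8$.

| Weight | $\alpha=0.034$ | $\alpha=0.079$ | $\alpha=0.246$ | $\alpha=1$ | $f_*$ |
|---|---|---|---|---|---|
| $\phi$ | $\pi/4$ | $\pi/3$ | $\pi/2$ | $\pi$ | – |
| Strength | 1.04 | 1.01 | 0.91 | 0.80 | 1.93 |

## 5 Conclusion

The max-type ratio reaches the spectral threshold without tuning, and a projection of proportional dimension goes below it. Our results concern the critical scale (2.1), circular autocovariances and isotropic Gaussian noise. Correlated or non-Gaussian noise is not covered. The constant $(\sqrt5-1)/2$ is optimal among the two-step procedures of Section 3; it is not a lower bound for other estimators.

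## Appendix: Lemmas and Proofs

We condition on $\{F_t\}$, whose sample second moments converge almost surely. Couplings are realized on an enlarged probability space.

### A.1 Results Used from the Literature

**(F1)** For a $k\times N$ standard Gaussian matrix $X$ and deterministic $A$, the Hanson–Wright inequality and a net argument (Vershynin, 2018) give
$$\{\mathbb E\|XAX^\top-\mathrm{tr}(A)I\|^2\}^{1/2}\lesssim\sqrt k\|A\|_F+k\|A\|.$$

**(F2)** Any law $\pi$ can be coupled with the standard Gaussian law so that the mean squared distance is at most twice the relative entropy of $\pi$ (Talagrand, 1996).

**(F3)** For independent centred $k\times k$ matrices with $\|S_j\|\le L$, we have $\mathbb E\|\sum S_j\|\lesssim\sqrt{v\log k}+L\log k$. Here $v=\|\sum\mathbb ES_jS_j^*\|+\|\sum\mathbb ES_j^*S_j\|$ (Tropp, 2015).

Let $G_1,\dots,G_K$ be independent $p\times p$ matrices with independent $N(0,1/p)$ entries. Let $\mathbf G$ be the $dp\times p$ stack of the first $d$, and put $M_0=\mathbf G^\top\mathbf G$. In dimension $p$, the quantiles $\gamma_j$ are defined with $p$ in place of $q$.

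**(F4)** Uniformly in $j$, $|\lambda_j(M_0)-\gamma_j|\prec p^{-2/3}\min(j,p+1-j)^{-1/3}$ (Bloemendal et al., 2014, Theorem 2.10). Consequently, whp every interval of length $\ell\ge p^{\tau-1}$ contains $O(p\ell)$ eigenvalues.

For $x\notin[a,b]$, define $\zeta(x)$ by $x=d+1+\sqrt d(\zeta+1/\zeta)$ and $|\zeta|<1$. Put
$$\mathcal H_0=\begin{pmatrix}0&\mathbf G\\ \mathbf G^\top&0\end{pmatrix},\qquad \mathcal R(z)=(z-\mathcal H_0)^{-1},\qquad \mathcal U=\mathrm{diag}(I_d\otimes R,\,R).$$

**(F5)** The anisotropic local law (Knowles and Yin, 2017) gives $\mathcal U^\top\mathcal R(z)\,\mathcal U-\mathcal G(z)\to0$, uniformly for $\mathrm{Re}\,z$ in a compact subset of $(0,\infty)$ and $p^{\tau-1}\le\mathrm{Im}\,z\le1$. Here, with $\zeta=\zeta(z^2)$,
$$\mathcal G=\mathrm{diag}(g_1I_{dr},g_2I_r),\qquad g_1=\frac{\sqrt d+\zeta}{z\sqrt d},\qquad g_2=\frac{z\zeta}{\sqrt d+\zeta}.$$
By continuity, this also holds at each real $z>\sqrt b$.

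**(F6)** Add to $\mathbf G$ a deterministic matrix of fixed rank with squared singular values $\sqrt d\beta_i$. For fixed $i$, the $i$-th squared singular value of the sum tends to $\rho(\beta_i)$ if $\beta_i>1$, and to $b$ otherwise (Benaych-Georges and Nadakuditi, 2012).

We also use rotational invariance. Write $\mathbf G=U\Lambda V^\top$. For $h\le d$,
$$V^\top G_hV=O_h\Lambda,\tag{A.1}$$
where $O_h$ is a $p\times p$ block of a Haar orthogonal matrix of order $dp$, independent of $(\Lambda,V)$. For $h>d$, $V^\top G_hV$ is distributed as $G_h$ and independent of $(\Lambda,V)$.

In both cases, fixed bilinear forms in unit vectors are sub-Gaussian with variance $O(1/p)$ on the event that $\Lambda$ is bounded. Nets and a union bound then give, whp and for all sets $I,I'$ of consecutive indices,
$$\|V_I^\top G_hV_{I'}\|^2\lesssim(|I|+|I'|+\log p)/p.\tag{A.2}$$

### A.2 The Max-type Statistic in a Perturbed Gaussian Model

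Let $p^{-1}\le\epsilon\lesssim p^{-1/2-\kappa/2}$. Call $(B_h)_{h\le K}$ *$\epsilon$-Gaussian with limit $\Theta$* if
$$B_h=G_h+R\hat\Theta_hR^\top+Ry_h^\top+y_h'R^\top+\Delta_h,$$
where $\hat\Theta_h\to\Theta_h$, $\|y_h\|+\|y_h'\|\prec\sqrt\epsilon$ and $\|\Delta_h\|\prec\epsilon$. These terms may depend arbitrarily on the $G_h$.

Let $(\lambda_i,v_i)$ be the ordered eigenpairs of $M=\sum_{h\le d}B_h^\top B_h$, and define $T_i$ from the $B_h$ as in Section 3.2.

**Lemma A.1.** For such a family there is $c_0>0$ for which the following hold.

1. $\lambda_i\to\rho(\beta_i)$ for $i\le s$, and $\max_{i>s}|\lambda_i-\gamma_i|\to0$. For continuous $\varphi$, $R^\top\varphi(M)R\to\Psi_\varphi(\Omega(\Theta))$.
2. If no $\beta_i$ equals $1$, then $\max_{i>s}\|R^\top v_i\|^2\prec\epsilon$ and $T_{s+1}\prec\sqrt\epsilon$.
3. Whp, $T_{\lfloor p/2\rfloor+1}\ge c_0p^{-1/2}$.
4. If $\Theta$ is regular, then whp $c_0\le T_s\le T_0\le1/c_0$.

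*Proof.* Let $\mathbf B$ and $\boldsymbol\Theta$ be the stacks of the first $d$ matrices $B_h$ and $\Theta_h$. Form $\mathcal H$ and $\mathcal D$ from them as $\mathcal H_0$ was formed from $\mathbf G$. Then
$$\mathcal H=\mathcal H_0+\mathcal U\hat{\mathcal D}\mathcal U^\top+\mathcal U\mathcal Y^\top+\mathcal Y\mathcal U^\top+\boldsymbol\Delta,$$
with $\hat{\mathcal D}\to\mathcal D$, $\|\mathcal Y\|\prec\sqrt\epsilon$ and $\|\boldsymbol\Delta\|\prec\epsilon$. Since $g_1g_2=\zeta/\sqrt d$,
$$\det(I-\mathcal G\mathcal D)=\prod_j(1-\zeta\beta_j).\tag{A.3}$$

*Part 1.* Up to $o_p(1)$ in norm, $\mathbf B=\mathbf G+(I_d\otimes R)\boldsymbol\Theta R^\top$. Projecting out the $dr$ signal rows leaves a Gaussian matrix, so $\lambda_p\ge a-o_p(1)$. The eigenvalue claims now follow from (F4), (F6) and interlacing.

For fixed nonreal $z$, the resolvent identity and (F5) give $\mathcal U^\top(z-\mathcal H)^{-1}\mathcal U\to(I-\mathcal G\mathcal D)^{-1}\mathcal G$. The lower right block shows that $R^\top(x-M)^{-1}R$ tends to the function
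$$\beta\mapsto\frac{\zeta(x)}{\{\sqrt d+\zeta(x)\}\{1-\beta\zeta(x)\}}\tag{A.4}$$
evaluated at $\Omega(\Theta)$. Taking imaginary parts at $\zeta=e^{-i\phi}$ gives the density (3.2). The only pole in $|\zeta|<1$ is $\zeta=1/\beta$, for $\beta>1$, which corresponds to $x=\rho(\beta)$. Hence (A.4) equals $\int(x-y)^{-1}\mu_\beta(dy)$, and the last claim follows.

*Part 2.* Fix a small $\tau>0$ and put $\eta=p^\tau\epsilon$. Whp, $\|\boldsymbol\Delta\|\le\eta$ and $\|\mathcal Y\|\le\sqrt\eta/\log p$. All bounds below hold whp, uniformly in $i>s$.

Let $\sigma=\sqrt{\lambda_i}$, and let $w=(u_i,v_i)$ be the corresponding pair of singular vectors of $\mathbf B$. With $z=\sigma+\mathrm i\eta$ and $\xi=\mathcal U^\top w$,
$$(z-\mathcal H_0)w=\mathcal U(\hat{\mathcal D}\xi+\mathcal Y^\top w)+\mathcal Y\xi+e,\qquad\|e\|\lesssim\eta.\tag{A.5}$$
By (F5), $\|\mathcal U^\top\mathcal R(z)\|^2=\eta^{-1}\|\mathrm{Im}\,\mathcal U^\top\mathcal R(z)\mathcal U\|\lesssim\eta^{-1}$. Applying $\mathcal U^\top\mathcal R(z)$ to (A.5) therefore gives
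$$\{I-\mathcal G(z)\mathcal D+o(1)\}\xi=O(\sqrt\eta).$$
By Part 1, $z^2$ is within $o(1)$ of $[a,b]$, so $|\zeta|\to1$. Thus (A.3) is bounded away from zero, and $\|\xi\|\lesssim\sqrt\eta$. This proves the first claim. It also reduces (A.5) to
$$(z-\mathcal H_0)w=\mathcal U\xi'+e',\qquad \|\xi'\|\lesssim\sqrt\eta,\quad\|e'\|\lesssim\eta .$$

Put $\ell_k=2^k\eta$, for those $k\ge0$ with $\ell_k\le1/5$. Let $\Pi_0$ be the spectral projector of $\mathcal H_0$ on $\{|x-\sigma|\le\eta\}$, and $\Pi_k$ that on $\{\ell_{k-1}<|x-\sigma|\le\ell_k\}$. These sets lie in $(0,\infty)$, because $\sqrt a>2/5$. By (F5),
$$\|\Pi_k\mathcal U\|^2\le2\ell_k\|\mathrm{Im}\,\mathcal U^\top\mathcal R(\sigma+\mathrm i\ell_k)\mathcal U\|\lesssim\ell_k .$$
Hence $\|\Pi_kw\|\lesssim\ell_k^{-1}(\sqrt{\ell_k\eta}+\eta)\lesssim2^{-k/2}$. The rest of $w$ has norm $O(\sqrt\eta)$.

Taking lower components, $v_i=\sum_kv_{i,k}+O(\sqrt\eta)$ with $\|v_{i,k}\|\lesssim2^{-k/2}$. By (F4), $v_{i,k}$ lies in the span of $O(p\ell_k)$ consecutive columns of $V$. So (A.2) gives, for $i,j>s$,
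$$|v_i^\top G_hv_j|\lesssim\sqrt\eta+\sum_{k,l}2^{-(k+l)/2}\sqrt{2^{\max(k,l)}\eta}\lesssim\sqrt\eta\log p .$$
The other terms of $B_h$ contribute $O(\eta)$, since $\|R^\top v_i\|\lesssim\sqrt\eta$. As $\tau$ is arbitrary, $T_{s+1}\prec\sqrt\epsilon$.

*Part 3.* Choose a nonzero continuous $\varphi$ with values in $[0,1]$, supported strictly between $a$ and the median of $\mu$. By Part 1, whp the range of $\varphi(M)$ lies in the span of the $v_i$ with $i>p/2$. Hence
$$T_{\lfloor p/2\rfloor+1}\ge p^{-1}\|\varphi(M)B_1\varphi(M)\|_F.$$
The differences $B_h-G_h$ have bounded rank and norm, up to $o_p(1)$ in norm. Approximating $\varphi$ by polynomials shows that replacing $(M,B_1)$ by $(M_0,G_1)$ changes the Frobenius norm by $o_p(\sqrt p)$. By (A.1) and concentration of Haar measure,
$$p^{-1}\|\varphi(M_0)G_1\varphi(M_0)\|_F^2\to d^{-1}\int\varphi^2d\mu\int x\varphi^2d\mu>0 .$$

*Part 4.* Clearly $T_0$ is bounded above and away from zero whp, and $T_s\le T_0$. Let $s\ge1$, $w=(u_s,v_s)$, $\xi=\mathcal U^\top w$ and $\sigma_*=\sqrt{\rho(\beta_s)}$. Since $\sigma_*>\sqrt b$, the eigenvector equation gives
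$$w=\mathcal R(\sigma_*)\,\mathcal U\mathcal D\xi+o_p(1).\tag{A.6}$$
So $\|\xi\|$ is bounded away from zero, and $\xi=\mathcal G(\sigma_*)\mathcal D\xi+o_p(1)$. Write $\xi_2=R^\top v_s$, and let $u_{s,h}$ be the $h$-th block of $u_s$. As $\zeta(\sigma_*^2)=1/\beta_s$, we obtain
$$R^\top u_{s,h}=g_1\Theta_h\xi_2+o_p(1),\qquad \{\beta_sI-\Omega(\Theta)\}\xi_2=o_p(1).$$
In particular, $\|\xi_2\|$ is bounded away from zero.

Replace $\mathbf G$ by $\mathbf GO$, with $O$ Haar among the orthogonal matrices satisfying $OR=R$. This preserves the law of $\mathbf G$. It fixes the upper $dp$ rows of $\mathcal R(\sigma_*)\mathcal U$ and multiplies the lower $p$ rows by $O^\top$. That matrix has finitely many columns, of bounded norm, so (A.6) implies $v_s^\top(I-RR^\top)u_{s,h}\to0$. Therefore
$$v_s^\top B_hv_s=\sqrt{\lambda_s}\,v_s^\top u_{s,h}=\sigma_*g_1\,\xi_2^\top\Theta_h\xi_2+o_p(1),\qquad h\le d .$$
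Regularity and compactness bound the largest of these in absolute value away from zero. ∎

### A.3 Proof of Theorem 3.1

For symmetric $W$, put
$$Z_h(W;E)=\frac{1}{\sqrt{np}\,\|W\|_F}\sum_{t=1}^nE_tWE_{t+h}^\top .$$
Throughout, $\|W\|\le2$ and $\|W\|_F^2\gtrsim q$. The next lemma uses martingale embedding; see Eldan, Mikulincer and Zhai (2020) for that method.

**Lemma A.2.** For deterministic $W$, there is a coupling such that $\max_{h\le K}\|Z_h(W;E)-G_h\|=O_p(n^{-1/2})$, uniformly in $W$.

*Proof.* Regard $(E_1,\dots,E_n)$ as the value at time $1$ of a $p\times nq$ Brownian motion $X_u$. Let $S$ be the cyclic shift, $A_h=S^h\otimes W$ and $\nu^2=n\|W\|_F^2$. Then $A_h^\top=A_{-h}$ and $\mathrm{tr}A_h=0$, so Itô's formula gives
$$\sum_tE_tWE_{t+h}^\top=L_{-h}+L_h^\top,\qquad L_k=\int_0^1dX_u\,(X_uA_k)^\top .$$

Stack the matrices $X_uA_k$, $0<|k|\le K$, into $\mathcal X_u$, and write $\mathcal X_u\mathcal X_u^\top=u\nu^2\Gamma_u$. We have $\mathrm{tr}(A_kA_l^\top)=\nu^2\delta_{kl}$ and $\|A_kA_l^\top\|_F\lesssim\nu$. Thus (F1) gives $\mathbb E\|\Gamma_u-I\|^2\lesssim1/n$. For large $n$, $\det\Gamma_u$ is therefore a nonzero polynomial in $X_u$, so $\Gamma_u$ is almost surely invertible.

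By Lévy's theorem, $\mathcal B=\int dX_u\,\mathcal X_u^\top(\mathcal X_u\mathcal X_u^\top)^{-1/2}$ is a standard $p\times2Kp$ Brownian motion. The matrix $L=(L_k)_k$ equals $\nu\int_0^1\sqrt u\,d\mathcal B_u\,\Gamma_u^{1/2}$. Put
$$L^0=\nu\int_0^1\sqrt u\,d\mathcal B_u,\qquad G_h=\frac{L^0_{-h}+L_h^{0\top}}{\nu\sqrt p}.$$
The entries of $L^0$ are independent $N(0,\nu^2/2)$, so the $G_h$ have the required law.

For unit vectors $x,y$, the variable $x^\top(L-L^0)y/\nu$ is the terminal value of a continuous martingale. Its quadratic variation is at most $\int_0^1\|\Gamma_u-I\|^2du=O_p(1/n)$, a bound free of $x$ and $y$. The exponential martingale inequality on a net of size $e^{O(p)}$ gives $\|L-L^0\|=O_p(\nu\sqrt{p/n})$. ∎

Now let $W$ be possibly random, and put $B_h(W)=\sqrt{n/p}\,\|W\|_F^{-1}\hat\Sigma_W(h)$. Expanding (2.1),
$$B_h(W)=Z_h(W;E)+\frac{\sqrt q}{\|W\|_F}R\Big(\frac1n\sum_tF_tC^\top WCF_{t+h}^\top\Big)R^\top+Ry_h^\top+y_h'R^\top.\tag{A.7}$$
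Each matrix $\sum_tF_{t,jk}E_{t\pm h}$ is Gaussian with norm $O_p(\sqrt{np})$. Hence $\|y_h\|+\|y_h'\|=O_p(n^{-1/4})$, however $W$ depends on the data.

For $W=I_q$, Lemma A.2 and (A.7) show that $(B_h)$ is $\epsilon$-Gaussian with limit $\Theta$. Since $T_i$ is nonincreasing, Lemma A.1 gives (3.1) and the claims about eigenpairs. Finally, $\epsilon^{-1/2}$ exceeds $(p\epsilon)^{1/2}$ by a positive power of $p$. So the maximum ratio occurs at $s$ whp. ∎

### A.4 Proof of Theorem 3.2

Let $\epsilon_1=n^{-1/2}+p^{-1}$, so that $\epsilon_1\lesssim\epsilon$. Put $N_h=(npq)^{-1/2}\sum_tE_t^\top E_{t+h}$. Lemma A.2, applied to the transposed data, gives Gaussian matrices $\tilde G_h$ with $\|N_h-\tilde G_h\|=O_p(n^{-1/2})$.

Write $W=W_f$. Let $W^N$ and $W^G$ be the weights obtained when $\tilde\Sigma(h)$ is replaced by $N_h$ and $\tilde G_h$, respectively. All three have the same deterministic Frobenius norm.

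**Lemma A.3.** $\|W-W^G\|_*+\|W^N-W^G\|_*\prec p\epsilon_1$.

*Proof.* Let $M'=\sum_{h\le d}\tilde G_h^\top\tilde G_h$. Let $M$ be either $\sum_{h\le d}N_h^\top N_h$ or $n\hat M_2/(pq)$. With $\eta=p^\tau\epsilon_1$, whp $M=M'+L+\Delta$, where $L$ is symmetric of bounded rank and norm, and $\|\Delta\|\le\eta$.

By (F4) and Weyl's inequalities, each of $M'$, $M'+L$ and $M$ has $O(p\ell)$ eigenvalues in every interval of length $\ell\ge\eta$. Their counting functions differ by $O(p\eta)$.

Let $P_m,P_m'$ project on the leading $m$ eigenvectors of $M,M'$. With $x_0=\lambda_m(M)$, put
$$\psi(x)=\frac12+\frac1\pi\arctan\frac{x-x_0}\eta=\frac12+\frac1\pi\int_\eta^\infty\mathrm{Re}\frac{1}{x-x_0-\mathrm iy}\,dy .$$
Since $|\psi(x)-1_{\{x\ge x_0\}}|\le\min(1,\eta/|x-x_0|)$, the counting bounds give
$$\|P_m-\psi(M)\|_*+\|P_m'-\psi(M')\|_*\lesssim p\eta\log p.$$

Next compare resolvents at $x_0+\mathrm iy$ in nuclear norm. For $\eta\le y\le1$, adding $L$ changes the resolvent by $O(1/y)$, because the change has bounded rank. The resolvents have squared Frobenius norm $O(p/y)$, so adding $\Delta$ changes it by $O(p\eta/y)$. For $y\ge1$, the total change is at most $\|M-M'\|_*/y^2\lesssim p\eta/y^2$.

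Integrating in $y$ gives $\|P_m-P_m'\|_*\lesssim p\eta\log p$, uniformly in $m$. Each weight matrix is a combination of its projectors with the same nonnegative coefficients, whose sum is at most one. ∎

The next lemma removes the dependence between the two steps. Bounding data reuse by entropy is in the spirit of Russo and Zou (2016); the rotations below convert that bound into an operator norm estimate.

**Lemma A.4.** The family $Z_h=Z_h(W;E)$ is $\epsilon$-Gaussian with limit $0$, for $\epsilon=p/n+p^{-1}$.

*Proof.* By rotational invariance, take $R$ to be the first $r$ coordinate vectors. Use $\circ$ for these coordinates and $\perp$ for the others.

*Step 1: a symmetry.* Let $\hat E_j=n^{-1/2}\sum_tE_te^{-2\pi\mathrm ijt/n}$. Then
$$\sum_tE_t^\top E_{t+h}=\sum_je^{2\pi\mathrm ijh/n}\hat E_j^*\hat E_j,\qquad \sum_tE_tWE_{t+h}^\top=\sum_je^{-2\pi\mathrm ijh/n}\hat E_jW\hat E_j^* .$$
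Consider the group of maps $\hat E_j\mapsto\mathrm{diag}(I_r,U_j)\hat E_j$, where $U_j$ is unitary and $U_{n-j}=\overline{U_j}$. At $j=0$ and $j=n/2$, this means that $U_j$ is real.

These are orthogonal maps of the real noise array. They preserve $R^\top E_t$ and $\sum_tE_t^\top E_{t+h}$, and hence $\hat M_2$ and $W$.

*Step 2: a coupling.* Round the entries of $W$ to multiples of $(np)^{-10}$, obtaining $\bar W$. This changes $Z_h$ by $o_p(n^{-1/2})$. The matrix $\bar W$ takes at most $e^{O(p^2\log p)}$ values.

The law of $E$ given $\bar W=w$ has relative entropy $-\log P(\bar W=w)$. Applying (F2) for each $w$ gives a standard Gaussian array $E'$, independent of $\bar W$, with
$$\mathbb E\sum_t\|E_t-E_t'\|_F^2\lesssim p^2\log p.$$
Now apply one independent Haar element $(U_j)$ of the group to both arrays. This preserves their distance and the laws of $(E,\bar W)$ and $(E',\bar W)$.

Let $D_j=\hat E_j\bar W\hat E_j^*-\hat E_j'\bar W\hat E_j'^*$, evaluated before the rotation. Whp all $\hat E_j$ and $\hat E_j'$ have norm $O(\sqrt p)$. Therefore
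$$\max_j\|D_j\|\lesssim p,\qquad\sum_j\|D_j\|_F^2\prec p^3 .$$

Condition on the $D_j$. Up to a factor of order $n^{-1/2}p^{-1}$, the $\perp\perp$ and $\circ\!\perp$ blocks of $Z_h(\bar W;E)-Z_h(\bar W;E')$ are
$$\sum_je^{-2\pi\mathrm ijh/n}U_jD_j^{\perp\perp}U_j^*\qquad\text{and}\qquad\sum_je^{-2\pi\mathrm ijh/n}D_j^{\circ\perp}U_j^* .$$
The terms with $0\le j\le n/2$ are independent, and the others are conjugates of these.

In the first sum, subtract from each $D_j^{\perp\perp}$ its scalar part. The summands become centred, with $v\lesssim\sum_j\|D_j\|_F^2/p\prec p^2$. By (F3), their sum has norm $\prec p$. The second sum is centred and has mean squared Frobenius norm $\lesssim\sum_j\|D_j\|_F^2$. The $\perp\!\circ$ block is treated identically.

Apply Lemma A.2 to $E'$, conditionally on $\bar W$. For some random scalars $\chi_h$, we obtain
$$\|Z_h^{\perp\perp}-G_h^{\perp\perp}-\chi_hI\|\prec n^{-1/2},\qquad \|(Z_h-G_h)^{\circ\perp}\|+\|(Z_h-G_h)^{\perp\circ}\|\prec\sqrt{p/n}.\tag{A.8}$$

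*Step 3: the scalar and the corner.* We have $\mathrm{tr}Z_h=\sqrt q\,\|W\|_F^{-1}\mathrm{tr}(WN_h)$. By Lemma A.3 and the coupling of $N_h$,
$$|\mathrm{tr}(WN_h)-\mathrm{tr}(W^G\tilde G_h)|\prec p\epsilon_1.$$
In the eigenbasis of $W^G$ given by (A.1), the diagonal entries of $\tilde G_h$ are conditionally centred and uncorrelated, with variance $O(1/p)$. The same holds for $h>d$. So $\mathrm{tr}(W^G\tilde G_h)=O_p(1)$. Taking traces in (A.8) yields
$$|\chi_h|\prec\epsilon_1+\|Z_h^{\circ\circ}\|/p.\tag{A.9}$$

Fix indices $i,k\le2r$. The $(i,k)$ entry of $\sum_tE_tAE_{t+h}^\top$ is $\mathrm{tr}(A\Xi)$, where $\Xi=\sum_tE_{t+h}^\top e_ke_i^\top E_t$. By (F1), $\|\Xi\|=O_p(\sqrt{nq})$.

Taking $A=W$ gives $\|Z_h^{\circ\circ}\|=O_p(\sqrt p)$, so $\chi_h\to0$ by (A.9). Taking $A=W-W^N$ and using Lemma A.3 gives
$$|\{Z_h-Z_h(W^N;E)\}_{ik}|\prec\sqrt p\,\epsilon_1\to0.\tag{A.10}$$

By (A.8), the block of $Z_h$ on the indices $r+1,\dots,2r$ tends to zero. By (A.10), so does that block of $Z_h(W^N;E)$. Permuting the rows of the noise leaves $W^N$ unchanged, so the $\circ\circ$ block of $Z_h(W^N;E)$ has the same law and also tends to zero. Using (A.10) again, $Z_h^{\circ\circ}\to0$.

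Now (A.9) gives $|\chi_h|\prec\epsilon_1$. Together with (A.8) and $G_h^{\circ\circ}\to0$, this proves the lemma. ∎

It remains to identify the signal in (A.7). Clearly $\|W\|_F^2/q\to\|f\|_\mu^2$. Apply Lemma A.1(1) to the first step, with eigenvalues $\lambda_j$. For each $\delta>0$, whp and for all $j$,
$$f(\min(\lambda_j,b)-\delta)\le f(\gamma_j)\le f(\lambda_j+\delta).$$
The two bounding functions are continuous almost everywhere for every $\mu_\beta$. Using the convergence of the spectral measure, and then letting $\delta\downarrow0$, gives $C^\top WC\to\Psi_f(\tilde\Omega)$.

By (A.7) and Lemma A.4, the family $B_h(W)$ is $\epsilon$-Gaussian with limit $\Theta^f$. The assumption $n\ge p^{3/2+\kappa}$ gives $\epsilon\lesssim p^{-1/2-\kappa}$. Lemma A.1 completes the proof as for Theorem 3.1. ∎

### A.5 Proof of Theorem 3.3

In a balanced model, $\Theta_h^f=\Psi_f(\beta)\|f\|_\mu^{-1}r\theta(h)I_r$. All second-step strengths therefore equal $\beta\Psi_f(\beta)^2/\|f\|_\mu^2$, and the family is regular unless this number is $1$.

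The function $\Psi_f$ is positive, and is continuous by dominated convergence in (3.2). It is also nondecreasing. For $\beta<\beta'\le1$, the ratio $d\mu_{\beta'}/d\mu_\beta$ increases in $x$. For $\beta\ge1$, the density on $[a,b]$ decreases pointwise in $\beta$, and the lost mass moves to a point where $f=1$. Hence $\beta\Psi_f(\beta)^2$ increases strictly from $0$ to $\infty$. Theorem 3.2 now gives the first assertions.

*Part 1.* Plainly $\beta_{f_1}=1$. Parametrize $x=x_\alpha=d+1+2\sqrt d\cos\phi$ with $\phi\in(0,\pi)$, and put $g(\phi)=\Psi_{f_\alpha}(1)$. We must show that $g^2>\alpha$. From (3.2),
$$\alpha'=\frac{2d\sin^2\phi}{\pi x},\qquad g'=\frac{1+d^{-1/2}}{2(1-\cos\phi)}\,\alpha' .$$
So $(g^2-\alpha)'$ has the sign of $H=(1+d^{-1/2})g-(1-\cos\phi)$, and $H(0)=0$.

With $u=\tan(\phi/2)$, we have $x=(b+au^2)/(1+u^2)$ and $H'=(1+\cos\phi)\{b/(\pi x)-u\}$. Thus $H'$ has the sign of
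$$k(u)=1+u^2-\pi u-\pi(a/b)u^3.$$
This polynomial decreases from $1$ on $[0,1/2]$ and is negative on $[1/2,5/2]$. For $u\ge5/2$, we have $1-\cos\phi\ge50/29>1+2^{-1/2}$, so $H<0$ there.

Therefore $H$ is first positive and then negative. Since $g^2-\alpha$ vanishes at $0$ and $\pi$, it is positive between them.

For fixed $\beta<1$, $\Psi_{f_\alpha}(\beta)=O(\alpha)$, so $\beta_{f_\alpha}\to1$ as $\alpha\to0$. Also $\Psi_f\le1$ implies $\beta_{f_\alpha}\ge\alpha$, which gives the limit as $\alpha\to1$.

*Part 2.* For $0<\beta<1$, we have $\zeta(\rho(\beta))=\beta$. By (3.2) and (A.4),
$$\int\Big(\frac{d\mu_\beta}{d\mu}\Big)^2d\mu=\Big(1+\frac{\sqrt d}\beta\Big)\frac{\beta}{(\sqrt d+\beta)(1-\beta^2)}=\frac1{1-\beta^2}.$$
The Cauchy–Schwarz inequality gives
$$\frac{\beta\Psi_f(\beta)^2}{\|f\|_\mu^2}\le\frac\beta{1-\beta^2},$$
with equality when $f$ is proportional to $1/\{\rho(\beta)-x\}$ on $[a,b]$. The right side increases and equals $1$ at $\beta_*=(\sqrt5-1)/2$. Hence $\beta_f\ge\beta_*$. Since $\rho(\beta_*)=\rho_*$, equality holds for $f_*$. ∎
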